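# A Continuation Model Can Be Tested One Reward at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator that takes one true transition and then follows a distorted kernel can still get every action gap right. A recent theorem identifies when this happens for all state–action rewards at once, provided the kernel depends on neither reward nor policy. We give an exact test for each reward separately. It covers all stationary randomized policies, allows random rewards and reward-dependent kernels, and takes $O(m^3)$ arithmetic operations for $m$ state–action pairs. Imposed on all rewards, its first two conditions become the earlier test. Its third condition describes a cancellation between pairs of states. From almost every baseline, policy changes at three states expose any failure, whereas two need not. For action orders, we obtain a linear test on every reward space containing the state rewards, and prove coNP-completeness for a single reward. Finally, all-reward compatibility remains decidable in polynomial time when the continuation is a fixed-degree polynomial in the policy.

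## 1 Introduction

A policy evaluator is usually built for one task. Its mistakes on other rewards may never matter. A test that quantifies over all rewards can therefore reject an evaluator whose comparisons are exact wherever it is used.

ReversedLink is a small instance. It has four states $1,2,+,o$. A visit to $+$ pays one, and nothing else pays. States 1 and 2 offer the actions *rest* and *move*. Transitions are uniform except after a move, where the environment $P$ and a continuation model $B$ have the rows

$$
P_{1,\rm move}=\tfrac{(6,6,6,2)}{20},\qquad P_{2,\rm move}=\tfrac{(5,5,6,4)}{20},\qquad B_{1,\rm move}=B_{2,\rm move}=\tfrac{(6,5,6,3)}{20}.
$$

In $P$, moving at state 1 makes state 2 more likely. In $B$, that link points the other way. Let $p_1,p_2$ be the probabilities of moving, let $\gamma$ be the discount, and put $\beta=\gamma/20$. The true move-minus-rest gaps are $\beta(1+\beta p_2)/(1-\beta p_1)$ and $\beta$. One step of $P$ followed by continuation in $B$ gives exactly the same gaps.

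Anonymous (2027) shows that this *mixed evaluation* arises from outcome-dependent eligibility traces. Theorem 5 of that paper, which we call the *all-reward theorem*, characterizes the fixed kernels that preserve every comparison for every state–action reward. It rejects ReversedLink. The paper notes that its argument does not give necessity for a single reward or for state rewards, and does not cover policy-dependent coefficients.

What replaces the test in these three cases? Theorem 2 characterizes gap preservation for one reward, and hence for any reward space. Corollary 3 shows that one reward often forces the entire all-reward condition. Theorems 5 and 6 treat action orders, which separate from gaps once rewards are restricted. Theorem 7 allows the continuation to change with the policy (Table 1).

Table 1: **Preservation under every stationary policy.** The first row is the earlier result.

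| Continuation | Rewards | Gaps | Orders |
|---|---|---|---|
| Fixed | All | Linear test | Same test |
| Fixed | Any space containing the state rewards | Linear test (Thm. 5) | Linear test (Thm. 5) |
| May depend on the reward | One | Explicit $O(m^3)$ test (Thm. 2) | coNP-complete (Thm. 6) |
| Fixed degree in the policy | All | Polynomial time (Thm. 7) | Polynomial time (Thm. 7) |

## 2 From a trace update to a gap identity

**The evaluator.** Consider a finite MDP with $n$ states, $m>n$ state–action pairs, kernel $P\in\mathbb R^{m\times n}$, mean reward $r$, and $0<\gamma<1$. All policies are stationary and may randomize. The matrix $\Pi_\pi\in\mathbb R^{n\times m}$ averages over actions, and $T=P\Pi_\pi$.

For a trace coefficient $G\in[0,1]$ and realized reward $R$, put
$$K(i,i')=\mathbb E[G\mathbf 1\{\text{next pair}=i'\}\mid i],\qquad D=\operatorname{diag}(K\mathbf 1),\qquad u(i)=\mathbb E[GR\mid i].$$
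By Anonymous (2027, Theorem 2), the population root satisfies $Q_G^\pi=r+\gamma T\zeta$, where $\zeta=(I-\gamma K)^{-1}[u+(I-D)Q_G^\pi]$. Eliminating $\zeta$ gives

$$
Q_G^\pi=r+\gamma T(I-\gamma A^\pi)^{-1}\tilde r,\qquad A^\pi=K+(I-D)T,\qquad \tilde r=r+u-Dr. \tag{1}
$$

Deterministic rewards have $\tilde r=r$. Until Section 5, the coefficient uses neither the policy nor the next action. Then $A^\pi=B\Pi_\pi$ for a stochastic $B\in\mathbb R^{m\times n}$. Write $R_X^\pi=(I-\gamma\Pi_\pi X)^{-1}$, $V_P^\pi=R_P^\pi\Pi_\pi r$, and $V_B^\pi=R_B^\pi\Pi_\pi\tilde r$. The true, model, and mixed action values are

$$
Q_P^\pi=r+\gamma PV_P^\pi,\qquad Q_B^\pi=\tilde r+\gamma BV_B^\pi,\qquad Q_G^\pi=r+\gamma PV_B^\pi. \tag{2}
$$

We allow arbitrary stochastic $B$ and arbitrary $\tilde r$ in Eq. (2), and set $E=B-P$.

**Policy coordinates.** Choose a reference action at each state. Index the other $k=m-n$ pairs by $j$, with states $s(j)$. Row $c_j$ of $C\in\mathbb R^{k\times m}$ takes pair $j$ minus the reference pair at $s(j)$. Column $j$ of $\Sigma\in\mathbb R^{n\times k}$ is $e_{s(j)}$.

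Fix any baseline policy $\pi_0$, and mark its quantities by $0$. Let $p_j$ be the change in the probability of pair $j$ from $\pi_0$ to $\pi$. With $\Lambda_p=\operatorname{diag}(p)$, we have $\Pi_\pi-\Pi_0=\Sigma\Lambda_pC$.

Denote the three gap vectors by $x(p)=CQ_P^\pi$, $y(p)=CQ_B^\pi$, and $z(p)=CQ_G^\pi$. Their baseline values are $x,y,z$. Define

$$
M=\gamma CPR_P^0\Sigma,\qquad N=\gamma CBR_B^0\Sigma,\qquad H=\gamma CPR_B^0\Sigma,\qquad W_{jl}=N_{jl}H_j-H_{jl}M_j. \tag{3}
$$

Here $H_j,M_j$ are columns, so each $W_{jl}$ is a vector in $\mathbb R^k$.

**Lemma 1 (Gap identity).** *For every policy, $I-M\Lambda_p$ is invertible and*

$$
(I-M\Lambda_p)\,[z(p)-x(p)]=(z-x)+\sum_jp_j\,(y_jH_j-z_jM_j)+\sum_{j,l}p_jp_l\,y_l(p)\,W_{jl}. \tag{4}
$$

Appendix A.1 gives the proof. The last sum contains interactions of every order, because $y_l(p)$ can depend on the whole policy.

## 3 Which models preserve the gaps of a given reward?

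The *active set* $\mathcal A$ of $(y,N)$ is the smallest index set that contains the support of $y$ and contains $j$ whenever $N_{jl}\ne0$ for some $l\in\mathcal A$. A graph search finds it. It consists of the model gaps that are nonzero under some policy (Lemma A.1). Define the row vectors

$$Y_j=\big(y_j,\ (N_{jl})_{l\in\mathcal A}\big).$$

Call the baseline *regular* if $y_j\neq0$ for all $j\in\mathcal A$. Almost every baseline is regular, since each active gap is a nonzero rational function of the policy.

**Theorem 2 (Compatibility for one reward).** *For any $P,B,r,\tilde r$ and any baseline, the following are equivalent.*

1. *$CQ_G^\pi=CQ_P^\pi$ for every policy $\pi$.*
2. *For all indices $j,l$,*
$$
\text{(C0)}\ \ z=x,\qquad \text{(C1)}\ \ y_jH_j=z_jM_j,\qquad \text{(C2)}\ \ W_{jl}Y_l+W_{lj}Y_j=0.
$$

*For a regular baseline, both are equivalent to:*

3. *$CQ_G^\pi=CQ_P^\pi$ whenever $\pi$ differs from $\pi_0$ at no more than three states.*

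*Three cannot be replaced by two. Statement 2 can be checked in $O(m^3)$ arithmetic operations, and in deterministic polynomial time for rational inputs.*

The theorem has no rank or support hypothesis, and $B$ may have been chosen using $r$. For fixed $B$ and $\tilde r=r$, gaps are linear in the reward. A reward space is therefore tested by testing a basis.

**Proof idea.** Conditions (C0) and (C1) remove the constant and linear terms of Eq. (4). For the remainder, we change coordinates from $p_j$ to $w_j=p_jy_j(p)$. Each summand becomes a quadratic divided by an affine function. We show that cancellation between different denominators is impossible. Terms with a common denominator must cancel in pairs, which is (C2). Appendix A contains the argument.

**The earlier test as a special case.** Let $\pi_0$ select the reference actions. Put $O=CPR_P^0$, and let $C_J$ keep the rows of $C$ at states whose column of $O$ is nonzero. The all-reward theorem says that preservation of all gaps, and preservation of all orders, are each equivalent to

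$$O\Pi_0E=0,\qquad C_JE=0. \tag{5}$$

To recover the gap statement, impose statement 2 for every $r=\tilde r$. Condition (C0) becomes $CPR_B^0=CPR_P^0$. Since $R_B^0-R_P^0=\gamma R_P^0\Pi_0ER_B^0$, this is $O\Pi_0E=0$, and it gives $H=M$. Condition (C1) becomes $(c_jEV_B^0)M_j=0$ for every $V_B^0$, which is $C_JE=0$. Then $W_{jl}=\gamma(c_jER_B^0e_{s(l)})M_j=0$, so (C2) is automatic.

In many environments, one reward already forces Eq. (5).

**Corollary 3 (One reward can suffice).** *Let $\tilde r=r$, and let $\pi_0$ select the reference actions. Suppose the columns of $O$ are nonzero and pairwise nonparallel. Suppose also that neither $r(s,\cdot)$ nor $Q_P^0(s,\cdot)$ is constant at any state $s$. Then any stochastic $B$ that preserves the gaps of this reward under all policies satisfies Eq. (5).*

If $n\ge3$ and every state offers a choice, these hypotheses hold for almost every $(P,r)$. Tuning the kernel to a deterministic reward then gains nothing for exact gap preservation.

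**What the third condition adds.** ReversedLink has $W_{12}=-W_{21}\neq0$ and $Y_1=Y_2$, so it passes through an actual cancellation. The kernels $P$ and $B$ both pass, but their midpoint fails (Appendix A.4). The compatible set for one reward can thus be nonconvex. No system of linear constraints on $E$ describes it in general.

When only one gap must be preserved, no bounded number of changed states suffices (Appendix A.4). An algorithm of Chatterjee et al. (2024) still makes this case tractable.

**Proposition 4 (One selected gap).** *For rational inputs and a selected action pair at one state, equality of its mixed and true gaps under all policies is decidable in deterministic polynomial time.*

## 4 Correct orders without correct gaps

From now on, take $\tilde r=r$. A *comparison* is a row $c=e_{sa}^{\mathsf T}-e_{sb}^{\mathsf T}$ with $a\ne b$. Its order is preserved if $cQ_G^\pi$ and $cQ_P^\pi$ have the same sign, counting zero as a sign.

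**Spaces containing the state rewards.** A state reward has the form $Sf$, where $S\in\mathbb R^{m\times n}$ copies $f(s)$ to each action at $s$. Put $d=cP$, $O=CPR_P^0$, and $v=dR_P^0\Sigma$. Let $\mathcal J_c$ be the active set of $(v^{\mathsf T},M^{\mathsf T})$, and define

$$
F_c=\begin{pmatrix}dR_P^0\Pi_0\\ (C+\gamma O\Pi_0)_{\mathcal J_c}\end{pmatrix}, \tag{6}
$$

where the subscript selects rows. This matrix does not depend on $B$ or $r$.

**Theorem 5 (Linear tests for orders).** *Let $\mathcal R\subseteq\mathbb R^m$ be a subspace containing every state reward. Preservation below ranges over all $r\in\mathcal R$ and all policies.*

1. *The gap of $c$ is preserved if and only if $F_cE=0$.*
2. *If $cr\neq0$ for some $r\in\mathcal R$, its order is preserved if and only if $F_cE=0$.*
3. *Otherwise, its order is preserved if and only if every row of $F_cE$ is a multiple of $d$.*

Taking $\mathcal R=\mathbb R^m$ and all comparisons recovers the order statement of the all-reward theorem.

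For state rewards the condition is strictly weaker. Let $P$ be positive with $CP\ne0$, let $\nu$ be a probability row, and take $E=\mu(S-\gamma P)(I-\mathbf 1\nu)$ with small $\mu\neq0$. Then $B$ is stochastic and $dR_P^\pi\Pi_\pi E=\mu d$ for all comparisons and policies. Every state-reward order is preserved (Appendix B.1), although $O\Pi_0E=\mu CP\ne0$.

**Smaller reward spaces.** Without the state rewards, orders become harder to test than gaps.

**Theorem 6 (Complexity of order preservation).** *Given rational $P,B,\gamma$ and a rational basis of $\mathcal R$, deciding whether all orders are preserved for all $r\in\mathcal R$ and all policies is coNP-complete. For each fixed rational $\gamma$, hardness holds with one $\{0,1\}$-valued state reward, at most two actions per state, positive $P$, and $B$ induced by a coefficient in $[0,1]$.*

Hardness follows by encoding a maximum cut in one mixed gap. Membership requires a short witness even when disagreement occurs only at randomized policies. Appendix B.2 proves both parts.

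## 5 From fixed kernels to policy-dependent coefficients

Now let the coefficient depend on the next action and the policy, but not on the reward. A coefficient of degree $e$ in the action probabilities gives entries of $A^\pi$ of degree at most $e+2$. Two examples in Anonymous (2027) have $e=1$: the successor–action likelihood and the selected-pair coefficient with fixed parameters.

For a comparison $c$, define

$$
\mathcal E^\pi=A^\pi-P\Pi_\pi,\qquad \alpha^\pi=c(I-\gamma\mathcal E^\pi),\qquad \eta^\pi=dR_P^\pi\Pi_\pi\mathcal E^\pi .
$$

**Theorem 7 (Policy-dependent compatibility).** *In Eq. (1), let $A^\pi$ be reward-independent and stochastic for every policy. Let its entries be polynomials in $\pi$ of degree at most $\delta$. Over all rewards and policies:*

1. *The gap of $c$ is preserved if and only if $\eta^\pi\equiv0$.*
2. *Its order is preserved if and only if $\eta^\pi=\mu(\pi)\alpha^\pi$ for some scalar function $\mu$, and $\gamma^2\mu(\pi_0)<1$.*

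*For fixed $\delta$ and rational inputs, both properties are decidable in deterministic polynomial time.*

The inequality needs checking at only one policy. The remaining conditions are identities, which the change of coordinates behind Theorem 2 makes testable (Appendix C).

## 6 Related work

The evaluator, the compatibility question, and Eq. (5) are due to Anonymous (2027). Batra (2026) classifies kernels with the same optimal actions when the model supplies every transition. For state rewards, that paper compares one reward region per deterministic policy. Proper value equivalence asks for equal values (Grimm et al., 2021). Bhamidipaty et al. (2026) study inversions between whole policies for a fixed reward. These works do not test the gaps of a mixed evaluator.

Equation (7) below is a form of the performance-difference identity (Kakade & Langford, 2002). Our change of coordinates is analogous to recovering a policy from its occupancy measure (Puterman, 1994; Müller & Montúfar, 2022). Partial fractions are a standard tool, and Koiran & Skomra (2019) study identity testing for sums of fractions with linear denominators. The additional step here is Lemma A.2, which reduces all cancellation to pairs.

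Transposition, as in ReversedLink, is a basic symmetry of principal minors. Chatterjee et al. (2024) characterize and test principal minor equivalence. Through Proposition 4, their algorithm gives a second route to polynomial-time gap testing. The explicit conditions, cubic bound, and three-state statement in Theorem 2 do not use it.

Kiefer & Tang (2020) compare labelled MDPs under memoryless strategies through traces and bisimulation. Gerlach et al. (2025) prove NP-completeness for relational reachability under memoryless deterministic policies. Our hardness proof adapts the familiar encoding of cuts by bilinear forms (Alon & Naor, 2006).

## 7 Scope and conclusion

The results concern exact population values in known finite discounted models. They give no sampling guarantee, and the active set relies on exact zero tests. Theorem 7 quantifies over all rewards. We do not treat policy-dependent coefficients together with a restricted reward class.

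For a policy-independent continuation, gap preservation has an explicit test for every reward. The all-reward theorem is the case where pairwise cancellation disappears and orders determine gaps. For a single reward, gaps remain easy to certify, while orders are coNP-complete.

## Reproducibility and AI use statement

There are no experiments. The appendices contain all proofs and specify each example exactly. The paper was produced by an AI system and has not been machine-verified.

## A Gap preservation for one reward

The vectors $p$ that represent policies form a polytope with nonempty interior in $\mathbb R^k$. A rational function that vanishes on all policies is therefore identically zero. Our functions are analytic at $p=0$, so their identities may be examined on a full neighborhood of $0$.

### A.1 Proof of Lemma 1

We have $V_B^\pi=\Pi_\pi Q_B^\pi=\Pi_0\tilde r+\gamma\Pi_0BV_B^\pi+\Sigma\Lambda_py(p)$, and similarly for $P$. Hence

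$$
V_B^\pi=V_B^0+R_B^0\Sigma\Lambda_py(p),\qquad V_P^\pi=V_P^0+R_P^0\Sigma\Lambda_px(p). \tag{7}
$$

Substitution into Eq. (2) gives

$$
x(p)=x+M\Lambda_px(p),\qquad y(p)=y+N\Lambda_py(p),\qquad z(p)=z+H\Lambda_py(p). \tag{8}
$$

Sylvester's determinant identity yields
$$\det(I-M\Lambda_p)=\det(I-\gamma\Pi_\pi P)/\det(I-\gamma\Pi_0P)\neq0.$$
The same argument applies to $I-N\Lambda_p$. By Eq. (8), the left side of Eq. (4) is

$$z(p)-M\Lambda_pz(p)-x=(z-x)+\sum_jp_j\,[y_j(p)H_j-z_j(p)M_j].$$

Insert Eq. (8) once more for $y_j(p)$ and $z_j(p)$ to obtain Eq. (4). ∎

### A.2 Coordinates and cancellation

In this subsection, $y\in\mathbb R^k$ and $N\in\mathbb R^{k\times k}$ are arbitrary, with active set $\mathcal A$. Put

$$
y(p)=(I-N\Lambda_p)^{-1}y,\qquad w(p)=(p_ly_l(p))_{l\in\mathcal A},\qquad \ell_j(w)=y_j+\sum_{l\in\mathcal A}N_{jl}w_l .
$$

The coefficient vector of $\ell_j$ is $Y_j$. It is nonzero exactly when $j\in\mathcal A$.

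**Lemma A.1 (Change of coordinates).** *We have $y_j(p)=\ell_j(w(p))$, and $y_j(p)\not\equiv0$ exactly when $j\in\mathcal A$. A polynomial $\Psi$ satisfies $\Psi(p,w(p))\equiv0$ if and only if the substitution*
$$p_j=w_j/\ell_j(w)\qquad(j\in\mathcal A)$$
*makes it zero as a rational function of the independent variables $w$ and $(p_j)_{j\notin\mathcal A}$.*

*Proof.* Let $\mathcal A'=\{j:y_j(p)\not\equiv0\}$, which contains the support of $y$. The vectors supported on $\mathcal A$ include $y$ and are preserved by $N\Lambda_p$. The Neumann series therefore gives $\mathcal A'\subseteq\mathcal A$, and $y_j(p)=\ell_j(w(p))$ follows.

On the coordinates $\mathcal A'$, we have $w=\Lambda_p(y+Nw)$. Differentiation gives
$$(I-\Lambda_pN)\,\mathrm dw=\operatorname{diag}(y(p))\,\mathrm dp,$$
with all matrices restricted to $\mathcal A'$. Both matrices are invertible at almost every small $p$. Thus $p\mapsto(w_{\mathcal A'}(p),(p_j)_{j\notin\mathcal A'})$ is a local diffeomorphism at such points.

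If $N_{jl}\ne0$ for some $l\in\mathcal A'$, then $y_j(p)$ is a nonconstant affine function of $w_{\mathcal A'}$, so $j\in\mathcal A'$. Minimality of $\mathcal A$ gives $\mathcal A'=\mathcal A$.

The stated substitution inverts the coordinate map on a dense set of $p$, whose image contains an open set. This proves the last assertion. ∎

**Lemma A.2 (Cancellation occurs in pairs).** *For real scalars $\omega_{jl}$,*
$$\sum_{j,l}\omega_{jl}\,p_jp_l\,y_l(p)\equiv0\quad\Longleftrightarrow\quad \omega_{jl}Y_l+\omega_{lj}Y_j=0\ \text{ for all }j,l .$$

*Proof.* The right side gives $\omega_{jl}y_l(p)+\omega_{lj}y_j(p)=0$. Symmetrizing the sum proves the left side.

Conversely, put $L_j(w)=\sum_{l\in\mathcal A}\omega_{jl}w_l$. Lemma A.1 turns the left side into

$$\sum_{j\notin\mathcal A}p_jL_j(w)+\sum_{j\in\mathcal A}\frac{w_jL_j(w)}{\ell_j(w)}=0 .$$

Hence $L_j=0$ for $j\notin\mathcal A$. Since $Y_j=0$ for these indices, the claim holds whenever $j$ or $l$ is inactive.

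Homogenize the remaining identity with a variable $w_0$. Its denominators become the nonzero linear forms $\hat\ell_j=y_jw_0+\sum_{l\in\mathcal A}N_{jl}w_l$. Partition $\mathcal A$ into classes $\mathcal K$ of proportional forms, and write $\hat\ell_j=\theta_j\ell_{\mathcal K}$ with $\theta_j\ne0$. Then

$$\sum_{\mathcal K}\frac{q_{\mathcal K}}{\ell_{\mathcal K}}=0,\qquad q_{\mathcal K}=\sum_{j\in\mathcal K}\frac{w_jL_j(w)}{\theta_j}.$$

Distinct $\ell_{\mathcal K}$ are coprime. Clearing denominators shows that $q_{\mathcal K}=\ell_{\mathcal K}h_{\mathcal K}$ for linear forms $h_{\mathcal K}$, and that $\sum_{\mathcal K}h_{\mathcal K}=0$.

The form $\ell_{\mathcal K}$ cannot equal a combination $\sum_{j\in\mathcal K}a_jw_j$. Otherwise, evaluation at $w_0=1$ and $w=w(p)$ would give
$$\ell_{\mathcal K}\cdot\Big(1-\sum_{j\in\mathcal K}a_j\theta_jp_j\Big)=0.$$
For all small $p$ this forces $y_j(p)=0$ for $j\in\mathcal K$, contradicting Lemma A.1.

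Setting $w_j=0$ for all $j\in\mathcal K$ therefore annihilates $q_{\mathcal K}$ but not $\ell_{\mathcal K}$. It must annihilate $h_{\mathcal K}$. So $h_{\mathcal K}$ involves only variables from its own class. The classes are disjoint and the forms sum to zero, so every $h_{\mathcal K}$ vanishes. Thus every $q_{\mathcal K}$ vanishes.

Now compare coefficients. For $j,l$ in different classes, $\omega_{jl}=\omega_{lj}=0$. For $j,l$ in one class, $\omega_{jl}\theta_l+\omega_{lj}\theta_j=0$. Both cases give the claim. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* By Lemma 1, statement 1 holds exactly when the right side of Eq. (4) is identically zero. Its last sum is $O(\|p\|^2)$, so the constant and linear terms vanish exactly under (C0) and (C1). By Lemma A.2, applied to each coordinate, the last sum vanishes exactly under (C2). This proves $1\Leftrightarrow2$, and $1\Rightarrow3$ is immediate.

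Assume statement 3 at a regular baseline. Let $U$ be a set of at most three indices. The policies that change only the states $s(U)$ have nonempty interior in the corresponding coordinate subspace. The right side of Eq. (4) thus vanishes identically for $p$ supported on $U$. This gives (C0) and (C1).

For such $p$, the coordinates $y_U(p)$ solve the system with data $(y_U,N_{UU})$. By regularity, its active set is $U\cap\mathcal A$. Apply Lemma A.2 to this system with $U=\{j,l,t\}$. It gives the first column of (C2) and, when $t\in\mathcal A$, the column indexed by $t$. Varying $t$ proves statement 2. Appendix A.4 shows that two states do not suffice.

The baseline data and active set cost $O(m^3)$ operations. Each of the $k^2$ conditions (C2) equates two outer products, which can be checked from their factors in $O(k)$ operations. Exact rational linear algebra has polynomial bit complexity. ∎

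*Proof of Corollary 3.* Columns of $M,N,H$ depend only on the state of their index. In particular, $W_{jl}$ depends on $l$ only through $s(l)$.

At each state choose an index $l$ with $x_l\ne0$. Conditions (C0) and (C1) give $y_lH_l=x_lM_l\neq0$. Thus $Y_l\neq0$ and $H_l$ is a multiple of $M_l$. Every $W_{jt}$ is consequently a multiple of $M_j$.

Fix a chosen $l$ and any $j$. If $s(j)\ne s(l)$, then $M_j,M_l$ are independent, so (C2) gives $W_{jl}=0$. If $s(j)=s(l)$, condition (C2) for $(l,l)$ gives $W_{lj}=W_{ll}=0$. Condition (C2) for $(j,l)$ then gives $W_{jl}=0$.

The chosen indices cover every state, and $R_B^0$ is invertible. Hence

$$H_j\,(c_jB)=M_j\,(c_jP)\qquad\text{for all }j. \tag{9}$$

Multiply by $\gamma V_B^0$ and subtract from (C1). This leaves $(c_jr)(H_j-M_j)=0$. Each state has an index with $c_jr\neq0$, so $H=M$. Therefore $CPR_B^0=CPR_P^0$, which is $O\Pi_0E=0$. Equation (9) now gives $CE=0$. ∎

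For the genericity remark, a choice at every state makes $CP$ have rank $n-1$ for almost every $P$. Then $\ker O=\operatorname{span}(\mathbf 1)$, so any two columns are independent when $n\ge3$. The map $r\mapsto Q_P^0$ is invertible, so the reward hypotheses exclude only finitely many proper subspaces.

### A.4 Examples

Take states $1,\dots,k$ with actions $0,1$, and two one-action states $+,o$. The reward is one at $+$ and zero elsewhere. Let $\nu$ be the uniform row. For small $\xi\in\mathbb R^k$ and $X\in\mathbb R^{k\times k}$, let $\mathcal P[\xi,X]$ have all rows equal to $\nu$, except that row $(j,1)$ is

$$\nu+\gamma^{-1}\Big[\xi_j(e_+-e_o)+\sum_lX_{jl}(e_l-e_o)\Big]^{\mathsf T}. \tag{10}$$

Use action 0 as reference and baseline. The baseline resolvent is $I+\frac{\gamma}{1-\gamma}\mathbf 1\nu$, which fixes every zero-sum row vector. Hence $P=\mathcal P[x,M]$ and $B=\mathcal P[y,N]$ have exactly the baseline data $x,M,y,N$, with

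$$z=x,\qquad H=M,\qquad W_{jl}=(N_{jl}-M_{jl})M_j.$$

If $|E|\le P/2$ entrywise, the coefficient $g=\frac12+E/P$ used by Anonymous (2027) lies in $[0,1]$ and induces $B$.

**ReversedLink.** Take $\beta=\gamma/20$, $x=y=(\beta,\beta)^{\mathsf T}$, $M=\beta\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, and $N=M^{\mathsf T}$. Then $W_{11}=W_{22}=0$, $W_{21}=-W_{12}=\beta^2e_1$, and $Y_1=Y_2=(\beta,\beta,0)$. All three conditions hold. Equation (5) fails because $M_1\ne0$ and $c_1E\ne0$.

For the midpoint kernel, $N=(M+M^{\mathsf T})/2$. We still have $W_{21}=-W_{12}\ne0$, but now $Y_1\neq Y_2$, so (C2) fails.

**Two states do not suffice.** For small $\beta>0$, take $x=y=\beta\mathbf 1$ and

$$M=\beta\begin{pmatrix}1&1&1\\0&0&0\\0&0&0\end{pmatrix},\qquad N=\beta\begin{pmatrix}1&0&1\\1&0&0\\0&0&0\end{pmatrix}.$$

The baseline is regular. The right side of Eq. (4) is
$$\beta^2p_1p_2[y_1(p)-y_2(p)]e_1=\beta^4p_1p_2p_3\,e_1.$$
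It is nonzero exactly when all three states change.

**A selected gap has no such bound.** For $k\ge2$, take $x=\beta\mathbf 1$ and $y=x+\beta e_k$. Let $N=M$ have $\beta$ on the superdiagonal and zero elsewhere. Equation (8) gives $z_1(p)-x_1(p)=\beta^kp_2\cdots p_k$.

### A.5 Proof of Proposition 4

We use Theorem 1.3 of Chatterjee et al. (2024). It gives a deterministic polynomial-time test of
$$\det\Big(A_0+\sum_jp_jA_j\Big)\equiv\det\Big(A_0'+\sum_jp_jA_j'\Big)$$
when all $A_j,A'_j$ with $j\ge1$ have rank at most one.

By Eqs. (7) and (8), each selected gap has the form $f(p)=f(0)+\rho\Lambda_p(I-X\Lambda_p)^{-1}\xi$ for a row $\rho$. Its derivatives are

$$\partial_jf=[\rho(I-\Lambda_pX)^{-1}]_j\,[(I-X\Lambda_p)^{-1}\xi]_j .$$

By Lemma A.1, $f$ depends on $p_j$ exactly when $j$ is active for both $(\xi,X)$ and $(\rho^{\mathsf T},X^{\mathsf T})$. Set all other variables to zero and delete their indices. Then $f=a/b$, where

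$$b=\det(I-X\Lambda_p),\qquad a=\det\begin{pmatrix}I-X\Lambda_p&\xi\\-\rho\Lambda_p&f(0)\end{pmatrix}.$$

Each variable occurs in one column, so $a$ and $b$ have degree at most one in it. A common factor involving $p_j$ would make $f$ independent of $p_j$. Thus $a,b$ are coprime, and $b(0)=1$ makes this representation unique.

The two gaps are therefore equal exactly when their numerators and denominators agree. After padding to equal sizes, two applications of the cited test decide this. ∎

## B Order preservation

### B.1 Proof of Theorem 5

Put $v(p)=dR_P^\pi\Sigma$. The resolvent identity gives $dR_P^\pi=dR_P^0+\gamma v(p)\Lambda_pO$. Thus $v(p)=v+v(p)\Lambda_pM$, and Lemma A.1 applies to $(v^{\mathsf T},M^{\mathsf T})$. Write $w(p)=(p_jv_j(p))_{j\in\mathcal J_c}$ as a row. Then

$$dR_P^\pi\Pi_\pi=dR_P^0\Pi_0+v(p)\Lambda_p(C+\gamma O\Pi_0)=(1,w(p))\,F_c. \tag{11}$$

By Lemma A.1, a vector is annihilated by all these rows exactly when $F_c$ annihilates it. Hence

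$$\operatorname{span}_\pi\{dR_P^\pi\Pi_\pi\}=\operatorname{row}(F_c). \tag{12}$$

If $d=0$, both gaps equal $cr$ and $F_c=0$, so the theorem holds. Assume $d\ne0$ and fix $\pi$. Multiplying by $I-\gamma\Pi_\pi B$ shows that, for real $\kappa$,

$$dR_P^\pi=\kappa\,dR_B^\pi\quad\Longleftrightarrow\quad\gamma\,dR_P^\pi\Pi_\pi E=(1-\kappa)d. \tag{13}$$

Any such $\kappa$ is positive. Indeed, the nonzero row $\phi=dR_B^\pi$ satisfies $\phi(I-\gamma\Pi_\pi B)=\kappa\phi(I-\gamma\Pi_\pi P)$. If $\kappa\le0$, then $\phi$ annihilates $I-\gamma X$ for the stochastic matrix $X=\Pi_\pi(B-\kappa P)/(1-\kappa)$. This contradicts invertibility.

For a state reward $Sf$, the two gaps are $\gamma dR_P^\pi f$ and $\gamma dR_B^\pi f$. Nonzero linear functionals have identical signs exactly when they are positively proportional. So the state-reward orders agree exactly when Eq. (13) holds for some $\kappa$.

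In that case a general reward has mixed gap $cr+\tau$ and true gap $cr+\kappa\tau$, where $\tau=\gamma dR_B^\pi\Pi_\pi r$. Adding state rewards varies $\tau$ freely without changing $cr$. There are three consequences.

- The gaps agree on $\mathcal R$ exactly when $\kappa=1$.
- If some $r\in\mathcal R$ has $cr\ne0$, choose $\tau=-cr$. The mixed gap is zero and the true gap is $(1-\kappa)cr$. The orders therefore agree exactly when $\kappa=1$.
- If $c$ vanishes on $\mathcal R$, every $\kappa$ in Eq. (13) preserves the order.

Thus we require $dR_P^\pi\Pi_\pi E=0$ in the first two cases, and $dR_P^\pi\Pi_\pi E\in\operatorname{span}(d)$ in the third. Equation (12) converts these requirements over all policies into the stated tests. ∎

### B.2 Proof of Theorem 6

**Hardness.** Deciding whether a graph has a cut of at least $h$ edges is NP-complete (Garey et al., 1976). Assume $h$ is between one and the number of edges.

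Use the kernels of Eq. (10). Take one index $*$, one index $a$ for each vertex, and one index $ab$ for each ordered pair of adjacent vertices. With $n=k+2$ and $\epsilon=\gamma/(10n^2)$, set

$$x_*=y_*=\epsilon^3(h-\tfrac12),\quad M_{*,ab}=N_{*,ab}=-\epsilon,\quad y_a=\epsilon,\quad N_{ab,a}=\epsilon,\quad N_{ab,b}=-\epsilon .$$

All other entries are zero. Every entry of $P$ and $B$ lies within $1/(10n)$ of $1/n$. Hence $P$ is positive and $|E|\le P/2$.

By Eq. (8), the true and mixed gaps vanish at every index other than $*$. At $*$,

$$x_*(p)=\epsilon^3(h-\tfrac12)>0,\qquad z_*(p)=\epsilon^3\Big[h-\tfrac12-\sum_{ab}p_{ab}(p_a-p_b)\Big].$$

The sum is affine in each variable, so its maximum is attained at a vertex of the cube. For binary $p_a$, maximizing over the $p_{ab}$ counts the cut edges. All orders are therefore preserved exactly when no cut has $h$ edges or more.

**Membership.** For a comparison $c$ and $X\in\{P,B\}$, consider

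$$\det\begin{pmatrix}I-\gamma\Pi_\pi X&\Pi_\pi r\\-\gamma cP&cr\end{pmatrix}.$$

This is the true or mixed gap multiplied by $\det(I-\gamma\Pi_\pi X)$. That multiplier is positive, since it equals one at discount zero and never vanishes for discounts below one.

Parametrize each action distribution by $(t_1,(1-t_1)t_2,\dots)$, with separate variables in $[0,1]$ for each state. Up to positive scaling, parametrize rewards by $\sum_i(2t'_i-1)r_i$, where the $r_i$ form the given basis and $t_i'\in[0,1]$. Every variable occurs affinely in one row or one column. Both determinants are thus multi-affine on a cube. After clearing denominators, their vertex values are integers of polynomial bit length.

The next lemma supplies a short witness to any failure. Solving two linear systems verifies it.

**Lemma B.1 (Short sign witnesses).** *Let $f,g$ be multi-affine on $[0,1]^q$, with integer vertex values of magnitude at most $2^L$. If their signs differ somewhere, they differ at a rational point of bit length polynomial in $q$ and $L$.*

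*Proof.* Pass to a minimal face containing a disagreement. If it is a vertex, we are done. Otherwise regard this face as the whole cube. The signs agree on its boundary and differ at an interior point $t^*$.

An interior value is a strictly positive combination of all vertex values. So $f$ must have both a positive and a negative vertex, or its interior sign would agree with that of $g$. Choose such a pair at minimal Hamming distance. Then $f$ vanishes at every other vertex of the subcube they span.

Let $i$ be a coordinate in which the pair differs. Write $f_0,f_1,g_0,g_1$ for the restrictions to $t_i=0,1$. Place the other coordinates at the center of that subcube. There $f_0,f_1$ have opposite signs and magnitudes at least $2^{-q}$. Their partial derivatives are bounded by $2^{L+1}$. The signs therefore persist at points of the cube within sup-distance $2^{-q-L-2}/q$.

The polynomial $\Delta=f_0g_1-f_1g_0$ is nonzero at $t^*$. Otherwise $(f_0,f_1)$ and $(g_0,g_1)$ would be dependent with equal sign patterns. They would then be positively proportional, which excludes a disagreement on that line.

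Since $\Delta$ has degree at most two in each variable, it cannot vanish on a grid with three values per coordinate. Choose such a grid of short rationals inside the neighborhood above, and a grid point with $\Delta\ne0$. Set $t_i=f_0/(f_0-f_1)\in(0,1)$. The resulting point has polynomial bit length. At this point $f=0$, while $g=\Delta/(f_0-f_1)\neq0$. ∎

This completes the proof of Theorem 6.

## C Policy-dependent continuations

### C.1 The characterization in Theorem 7

Fix $\pi$ and suppress its index. As $r$ ranges over $\mathbb R^m$, so does $\zeta=(I-\gamma A)^{-1}r$. Equation (1) and the identity $(I-\gamma T)^{-1}=I+\gamma PR_P\Pi$ give

$$cQ_G=\alpha\zeta,\qquad cQ_P=c(I-\gamma T)^{-1}(I-\gamma A)\zeta=(\alpha-\gamma^2\eta)\zeta .$$

This proves part 1.

The row $\alpha-\gamma^2\eta$ is nonzero, being $c$ times an invertible matrix. The row $\alpha=c-\gamma cA+\gamma d\Pi$ is also nonzero. For $c=e_{sa}^{\mathsf T}-e_{sb}^{\mathsf T}$, stochasticity gives

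$$\alpha_{sa}\ge1-\gamma+\gamma d_s\pi(a\mid s),\qquad \alpha_{sb}\le-(1-\gamma)+\gamma d_s\pi(b\mid s).$$

The first entry is positive if $d_s\ge0$, and the second is negative otherwise.

The orders thus agree for all rewards exactly when $\eta=\mu\alpha$ and $1-\gamma^2\mu>0$. If proportionality holds at every policy, then $1-\gamma^2\mu(\pi)$ is continuous and never zero. The policy set is connected, so the baseline determines its sign. This proves part 2. ∎

### C.2 The algorithm

We may assume $\delta\ge1$. We must test whether the entries of $\eta^\pi$, or the $2\times2$ minors of the matrix with rows $\alpha^\pi,\eta^\pi$, vanish identically.

By Eq. (11), each is $\Psi(p,w(p))$ for an explicit polynomial $\Psi$ of degree at most $2\delta+1$. Lemma A.1 replaces it by a sum of polynomially many fractions. Their numerators have bounded degree, and each denominator is a product of at most $2\delta$ affine functions. The following lemma tests such sums.

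**Lemma C.1 (Sums with few linear poles).** *Fix $b$ and $e$. Consider a sum of fractions over $\mathbb Q$, each with numerator of degree at most $b$ and denominator given as a product of at most $e$ nonconstant affine functions. Whether the sum is identically zero is decidable in deterministic polynomial time.*

*Proof.* Induct on $e$. For $e=0$, compare the polynomially many coefficients.

For $e>0$, call the variables $t_1,\dots,t_q$. Substitute $t_i\mapsto t_i+\sigma^{i-1}t_1$ for $i\ge2$. In each denominator factor, the new coefficient of $t_1$ is a nonzero polynomial in $\sigma$ of degree below $q$. Trying polynomially many integers finds a $\sigma$ that makes all these coefficients nonzero. Normalize the factors to be monic in $t_1$.

Expand every term in partial fractions in $t_1$ over $\mathbb Q(t_2,\dots,t_q)$. By uniqueness, the sum vanishes exactly when the polynomial parts cancel and the coefficients of each pole term $\ell^{-i}$, $i\ge1$, cancel. The polynomial parts have total degree at most $b$ and are tested directly.

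A denominator containing $\ell$ exactly $h$ times has the form $\ell^h\prod_a(\ell+\lambda_a)$. There are at most $e-h$ functions $\lambda_a$, each nonzero, affine, and free of $t_1$. Expand the numerator and each $(\ell+\lambda_a)^{-1}$ in powers of $\ell$. The coefficient of $\ell^{-i}$ is a sum of boundedly many fractions. Their numerators have degree at most $b$, and their denominators have at most $(e-h)+(h-i)<e$ factors.

We obtain polynomially many instances of polynomial size with smaller $e$. The recursion has bounded depth, so the total time is polynomial. ∎

Checking the baseline inequality completes the algorithm and the proof of Theorem 7.
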